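# Robustly Learning Mixtures of $k$ Gaussians from $d^{k+1}$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of $k$ arbitrary Gaussians in $\mathbb R^d$ can be learned in polynomial time even when a small constant fraction of the data is adversarial. The best known algorithm uses $d^{O(k)}$ samples, the known lower bounds for restricted algorithms give about $d^k$, and the correct exponent has remained open. We show that it is $k+1$. For every fixed $k$, we give a polynomial-time algorithm that takes $d^{k+1}/\epsilon$ samples, an $\epsilon$-fraction of them corrupted, and returns a mixture within total variation distance $\epsilon^{\Omega_k(1)}$. It assumes nothing about weights or separation. We prove a matching lower bound for low-degree tests at every constant $\epsilon>0$. Without outliers, a variant of the algorithm uses $\tilde O(d^k)$ samples for $k\ge2$, which is optimal in the same sense. Robustness thus costs one factor of the dimension.

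## 1 Introduction

Learning a mixture of Gaussians is a basic problem of unsupervised learning. For a fixed number $k$ of components, it was first solved in polynomial time by [KMV10, MV10, BS10]. Those algorithms do not tolerate a constant fraction of outliers. Once efficient robust estimators for a single Gaussian were found [DKK+16], the robust version of the mixture problem became a central goal of the area. It is usually posed in the following model.

**Definition 1.1 (Strong contamination).** An *$\epsilon$-corrupted sample* of size $n$ from $P$ is produced by drawing $n$ independent points from $P$ and letting an adversary, who sees them all, change at most $\epsilon n$ of them.

Efficient algorithms were obtained for separated components [BK20, DHKK20], for two components of equal weight [Kan21], under mild nondegeneracy conditions [LM21], and for arbitrary mixtures [BDJ+22]. The last of these achieves error $\epsilon^{\Omega_k(1)}$ from $d^{O(k)}\mathrm{poly}_k(1/\epsilon)$ samples. It estimates moment tensors of order up to $4k$ in Frobenius norm.

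With unlimited computation, $\tilde O(kd^2)$ samples suffice for constant error [ABH+20]. Efficient statistical query (SQ) algorithms need the equivalent of about $d^k$ samples, even on clean data [DKS17]. To our knowledge, the right exponent for efficient robust learning was not known for any $k\ge2$. This leads to the question we study:

> *How many samples does an efficient algorithm need to learn a mixture of $k$ Gaussians, and do outliers change the answer?*

**Theorem 1.2 (Main theorem, informal; see Theorems 4.7, 4.8 and 4.10).** *Fix $k\ge2$.*

1. *A polynomial-time algorithm learns any mixture of $k$ Gaussians to total variation error $\epsilon^{\Omega_k(1)}$ from an $\epsilon$-corrupted sample of size $d^{k+1}/\epsilon$.*
2. *For every constant $\epsilon>0$, tests of polylogarithmic degree need $\tilde\Omega(d^{k+1})$ samples for a testing problem that any such learner solves.*
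3. *Without outliers, $\tilde O(d^k)\,\mathrm{poly}_k(1/\delta)$ samples suffice for error $\delta$ in polynomial time.*

| Setting | Previous algorithm | Previous lower bound | This work |
|---|---|---|---|
| Corrupted data | $d^{O(k)}$ [BDJ+22] | $d^{k-o(1)}$ [DKS17] | $O(d^{k+1})$ and $\tilde\Omega(d^{k+1})$ |
| Clean data | $d^{O(k)}$ [BDJ+22] | $d^{k-o(1)}$ [DKS17] | $\tilde O(d^k)$ |

*Table 1: Samples for efficient learning to constant error. Lower bounds are in the SQ or low-degree model.*

For two Gaussians, for example, outliers raise the exponent from two to three. Our lower bound, like the earlier one, concerns a restricted class of algorithms. We do not optimize the exponent of $\epsilon$ or of the running time, both of which depend on $k$.

### 1.1 Technical Overview

#### 1.1.1 What $d^m$ Corrupted Samples Reveal

A corrupted sample of size $O(d^m)$ approximates the distribution of every polynomial of degree $m$. A Gaussian integral then gives an estimate of $\mathbb E_Pq$ that holds for all sums of squares $q$ of such polynomials at once. This estimate is *concave* in $q$. We can therefore maximize $\mathbb E_Pq$ over convex families of sums of squares, although we cannot directly minimize it.

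This asymmetry determines the exponent. A univariate $k$-mixture that shares $2k$ moments with the standard Gaussian is equal to it. Any other $k$-mixture thus differs from the Gaussian on the square of some polynomial of degree $k$, but the difference may have the wrong sign. With one more degree, some square always has *larger* expectation under the mixture. The lower bound shows that this extra degree is needed.

#### 1.1.2 From One-Sided Tests to Parameters

We first put the mixture in approximately isotropic position. If two components are far apart in Frobenius norm, a quadratic threshold splits the mixture, and we recurse. Otherwise, the directions in which some component is noticeably nonstandard lie near a subspace whose dimension does not depend on $d$. We find that subspace with one-sided tests. This is the only step that uses degree $k+1$.

Inside the subspace, entrywise estimates are accurate enough, and they give the parameters in operator norm. These in turn determine the within-component covariance of $xx^\top$. Subtracting it leaves a positive semidefinite signal of rank at most $k$, so maximization suffices to recover the parameters in Frobenius norm. Finally, either the estimates are accurate in total variation, or a component is very thin in some direction and we can split again.

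## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_U$ for the projection onto $U$. Let $\gamma_d=N(0,I_d)$ and $\gamma=\gamma_1$. Let $\mathrm{SOS}_m$ be the cone of sums of squares of polynomials in $x$ of degree at most $m$.

A *$k$-mixture* is $P=\sum_{i\le k}w_iG_i$ with $G_i=N(\mu_i,\Sigma_i)$ and $w_i>0$. Components may coincide. We set $M_i=\Sigma_i+\mu_i\mu_i^\top$ and $M=\sum_iw_iM_i$. The mixture is *$K$-bounded* if $w_i\ge1/K$, $\|\mu_i\|\le K$ and $0\preceq\Sigma_i\preceq KI$ for all $i$.

The learner is given a number $\kappa\ge3$ with $\kappa^{-1}I\preceq\Sigma_i\preceq\kappa I$ and $\|\mu_i\|\le\kappa$. It affects only the running time, through $\log\kappa$. We count arithmetic operations on reals and solve convex programs to inverse-polynomial accuracy by the ellipsoid method.

### 2.1 Probabilistic Facts

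**Fact 2.1 (Standard Gaussian estimates).** *Let $G=N(\mu,\Sigma)$.*

1. *If $\deg p\le m$ and $r\ge2$, then $\|p\|_{L^r(G)}\le(r-1)^{m/2}\|p\|_{L^2(G)}$.*
2. *If $\ell$ is affine, then $G(|\ell|\le t)=O(t/\|\ell\|_{L^2(G)})$.*
3. *If $A$ is symmetric, then $\mathrm{Var}_G(x^\top Ax)=2\,\mathrm{tr}(A\Sigma A\Sigma)+4\mu^\top A\Sigma A\mu$.*
4. *$\mathrm{TV}(G,N(\mu',\Sigma'))=O\big(\|\Sigma^{-1/2}(\mu'-\mu)\|+\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F\big)$.*

**Fact 2.2 (VC bounds; see [DL01]).** *The sets obtained by applying a fixed Boolean function to $T$ polynomial inequalities of degree at most $m$ on $\mathbb R^d$ have VC dimension $V=O_m(d^mT\log 2T)$. With probability $1-\beta$, their empirical probabilities on $n$ independent points are all accurate to $O(\sqrt{(V+\log(1/\beta))/n})$.*

**Fact 2.3 ([KMV10]).** *A nontrivial linear combination of $r$ univariate Gaussian densities with distinct variances has at most $2r-2$ zeros.*

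**Fact 2.4 ([Rud99]).** *Let $\phi_1,\dots,\phi_n$ be independent copies of a vector $\phi$ with $\mathbb E\phi\phi^\top=I$. For an absolute constant $C$,*
$$\mathbb E\Big\|\frac1n\sum_i\phi_i\phi_i^\top-I\Big\|\le C\sqrt{\frac{\log n}{n}}\,\big(\mathbb E\|\phi\|^{\log n}\big)^{1/\log n},$$
*provided the right side is less than one.*

### 2.2 Pseudo-Expectations

A *pseudo-expectation* of degree $2r$ over unit vectors $v$ in a subspace is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2r$ on that subspace. It satisfies $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$, and it vanishes on multiples of $\|v\|^2-1$. The definition for a pair of unit vectors is analogous.

Pseudo-expectations form a bounded set described by a semidefinite program of size $d^{O(r)}$. They include point evaluations and satisfy the Cauchy–Schwarz inequality. The matrix $\tilde{\mathbb E}vv^\top$ is positive semidefinite with trace one. If $p(v,x)$ has degree at most $r$ in $v$ and at most $m$ in $x$, then factoring the moment matrix shows that $\tilde{\mathbb E}\,p(v,x)^2\in\mathrm{SOS}_m$.

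## 3 Sums of Squares under Contamination

This section develops the two tools behind the algorithm. We begin with the deterministic condition that we impose on the data.

### 3.1 A Concave Proxy for the Expectation

A *slab of degree $m$* is a set $\{x:t_1\le p(x)\le t_2\}$ with $\deg p\le m$ and $t_1,t_2\in[-\infty,\infty]$. Define
$$\Delta_m(\nu,P)=\sup\{|\nu(S)-P(S)|:S\text{ is a slab of degree }m\}.$$
This distance is at most $\mathrm{TV}(\nu,P)$ and is invariant under invertible affine maps. Throughout, $\nu$ is the uniform distribution on the at most $n$ points available to the algorithm.

**Lemma 3.1.** *Let $P$ be a mixture with weights at least $1/K$, and suppose $\Delta_m(\nu,P)\le\eta$. For $b>0$, set*
$$L=b\sqrt{K/\eta},\qquad \tau=(2+9^m)\sqrt{K\eta},\qquad \Psi_b(q)=2L\,\mathbb E_\nu\big[1-(1+q/L)^{-1/2}\big].$$
*Then $\Psi_b$ is concave on $\mathrm{SOS}_m$, and $|\Psi_b(q)-\mathbb E_Pq|\le\tau b$ for every $q\in\mathrm{SOS}_m$ with $\mathbb E_Pq\le b$.*

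*Proof.* The function $\psi(s)=2L(1-(1+s/L)^{-1/2})$ is concave on $s\ge0$, so $\Psi_b$ is concave. Write $q=\sum_ap_a^2$ and put $p_g=\sum_ag_ap_a$, where the $g_a$ are independent standard Gaussians. For fixed $x$ we have $p_g(x)\sim N(0,q(x))$, and hence
$$(1+q(x)/L)^{-1/2}=\mathbb E_g\exp\big(-p_g(x)^2/(2L)\big).$$
For fixed $g$, the integrand takes values in $[0,1]$ and its superlevel sets are slabs of degree $m$. Its expectations under $\nu$ and $P$ therefore differ by at most $\eta$. This gives $|\mathbb E_\nu\psi(q)-\mathbb E_P\psi(q)|\le2L\eta$.

Next, $0\le s-\psi(s)\le s^2/L$. By Fact 2.1(1),
$$\|q\|_{L^2(G_i)}\le\sum_a\|p_a\|_{L^4(G_i)}^2\le3^m\,\mathbb E_{G_i}q.$$
Since $\mathbb E_{G_i}q\le Kb$, we obtain $\mathbb E_Pq^2\le9^mKb^2$. The total error is at most $2L\eta+9^mKb^2/L=\tau b$. ∎

**Corollary 3.2.** *In the setting of Lemma 3.1, let $V$ range over the bounded feasible set of a semidefinite program. Suppose $q_V\in\mathrm{SOS}_m$ depends linearly on $V$ and $\mathbb E_Pq_V\le b$ throughout. For any known linear function $\ell$, we can maximize $\mathbb E_Pq_V-\ell(V)$ to additive error $3\tau b$ in polynomial time.*

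*Proof.* Maximize the concave function $\Psi_b(q_V)-\ell(V)$ to accuracy $\tau b$. ∎

### 3.2 One-Sided Identifiability

Part (b) of the next lemma is the reason that maximization suffices. Distances between pairs $(\mu,\Sigma)$ are measured in the entrywise maximum norm $\|\cdot\|_\infty$.

**Lemma 3.3.** *For all $k$ and $s$ there is $C$ such that the following statements hold for every $K\ge2$.*

*(a) If the mixed moments of order at most $4k$ of two $K$-bounded $k$-mixtures on $\mathbb R^s$ agree to within $K^{-C}$, then their sets of pairs $(\mu_i,\Sigma_i)$ are within Hausdorff distance $1/K$.*

*(b) Let $A$ be a $K$-bounded $k$-mixture on $\mathbb R$. If $\mathbb E_Ap^2\le(1+K^{-C})\,\mathbb E_\gamma p^2$ whenever $\deg p\le k+1$, then the mean and variance of each component are within $1/K$ of $(0,1)$.*

*(c) The conclusion of (b) also holds if $|\mathbb E_Ap^2-\mathbb E_\gamma p^2|\le K^{-C}\,\mathbb E_\gamma p^2$ whenever $\deg p\le k$.*

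*Proof.* We first prove the exact statements, with zero error in the hypothesis and in the conclusion.

Suppose two univariate mixtures with $r$ components in total share their moments up to order $2r-2$. Convolve both with $\gamma$. This preserves the agreement and makes all variances positive. The difference $f$ of the two densities has at most $2r-2$ sign changes, since otherwise a small perturbation of the variances would contradict Fact 2.3. Hence some nonzero polynomial $p$ of degree at most $2r-2$ has $pf\ge0$. Since $\int pf=0$, we get $f=0$, so the two mixtures are equal.

Taking $r=2k$ and projecting onto every line shows that the two distributions in (a) are equal. Their parameter sets then agree by identifiability of Gaussian mixtures [YS68], applied after convolution with $\gamma_s$. Taking $r=k+1$ proves (c), whose exact hypothesis says that the moments agree up to order $2k$.

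For (b), let $\mathcal D=\mathbb E_\gamma-\mathbb E_A$. The form $(p,p')\mapsto\mathcal D(pp')$ is positive semidefinite on polynomials of degree at most $k+1$, and $\mathcal D(1)=0$. If $j\le k$ and $\mathcal D(t^{2j})=0$, then Cauchy–Schwarz gives $\mathcal D(t^{j+l})=0$ for $0\le l\le k+1$. When $j\le k-1$, this includes $t^{2j+2}$. By induction, all moments up to order $2k+1$ agree, and (c) applies.

We now make each statement quantitative. Call the smallest number that can replace $K^{-C}$ in its hypothesis the *defect*. The defect is a continuous semialgebraic function of the parameters. Let $h(K)$ be its infimum, capped at one, over the $K$-bounded instances for which the distance in the conclusion is at least $1/K$. These instances form a compact set, so the exact statement gives $h(K)>0$.

The function $h$ is nonincreasing, and it is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable grows at most polynomially at infinity [BCR98, Section 2.6]. Applying this to $1/h$ gives $C$ with $h(K)>K^{-C}$ for all $K\ge2$. ∎

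## 4 Algorithm and Analysis

Throughout this section $k$ is fixed, and $K$ exceeds a sufficiently large constant depending on $k$. We use three conventions.

- A quantity is *negligible* if it is at most $K^{-C}$ for a sufficiently large $C=C(k)$. By increasing $C$, we may invoke each lemma with any fixed power of $K$ in place of $K$.
- *Efficiently* means in time $(ndK\log\kappa)^{O_k(1)}$.
- To *guess* an object is to try polynomially many candidates and keep all the resulting outputs. A run that exceeds its time bound or produces an invalid output is discarded.

A set $S$ *$\alpha$-splits* $P$ if there is a nonempty $\mathcal I\subsetneq[k]$ with $G_i(S)\ge1-\alpha$ for $i\in\mathcal I$ and $G_i(S)\le\alpha$ for $i\notin\mathcal I$.

> **Algorithm 1: Learn or split**
>
> **Input:** $\nu$, $k$, $K$, $\kappa$.
>
> 1. Put the mixture in approximately isotropic position (Lemma 4.2).
> 2. Estimate the $M_i$ coarsely (Lemma 4.3). List slabs that separate the estimates.
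> 3. Find a subspace $U$ outside which every component is nearly standard (Lemma 4.4).
> 4. Estimate the components on $U$ (Lemma 4.5). List slabs along their thinnest directions.
> 5. Use these estimates to refine the $M_i$ (Lemma 4.3). List the resulting Gaussians.
>
> **Output:** both lists, in the original coordinates.

**Proposition 4.1.** *Let $P$ be a $k$-mixture with weights at least $1/K$, and let $\Delta_{k+1}(\nu,P)$ be negligible. Algorithm 1 efficiently lists Gaussians and slabs of degree two. Either every $G_i$ is within total variation distance $1/K$ of a listed Gaussian, or a listed slab $(1/K)$-splits $P$.*

### 4.1 The Subroutines

We prove four lemmas and then combine them. Write $\bar x=(1,x)$ and $H=\mathbb E_P\bar x\bar x^\top$.

**Lemma 4.2 (Isotropic position).** *If the weights are at least $1/K$ and $\Delta_2(\nu,P)$ is negligible, we can efficiently find an invertible affine change of coordinates after which $\|H-I\|\le1/K$.*

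*Proof.* Suppose we know a matrix $T\succeq H$. Put $y=T^{-1/2}\bar x$, so that $H'=\mathbb E_Pyy^\top\preceq I$ and $H_i=\mathbb E_{G_i}yy^\top\preceq KI$. For a degree-four pseudo-expectation over unit $v\in\mathbb R^{d+1}$ and $t=\pm K^{-6}$, define
$$q=\tilde{\mathbb E}\big(1+t\langle v,y\rangle^2\big)^2\in\mathrm{SOS}_2,\qquad Y=\tilde{\mathbb E}vv^\top.$$
We have $\mathbb E_{G_i}\langle v,y\rangle^4=3(v^\top H_iv)^2-2(\mathbb E_{G_i}\langle v,y\rangle)^4$. Also, $K^2\|v\|^4-(v^\top H_iv)^2$ is a product of two positive semidefinite quadratic forms, and hence a sum of squares. It follows that
$$0\le\mathbb E_Pq-1-2t\langle H',Y\rangle\le3K^2t^2.$$
Lemma 3.1 with $b=2$ now gives
$$|\Psi_2(q)-1-2t\langle H',Y\rangle|\le4K^2t^2.\tag{1}$$

Consider the convex function
$$Z\mapsto\max_{t,\tilde{\mathbb E}}\big[\Psi_2(q)-1-2t\langle Z,Y\rangle\big]$$
on $0\preceq Z\preceq I$. It can be evaluated by concave maximization, and its value at $H'$ is at most $4K^2t^2$. Find $Z$ at which its value is at most $6K^2t^2$. By (1), $2t\langle H'-Z,Y\rangle\le10K^2t^2$ for both signs of $t$ and every $Y$. Thus $\|H'-Z\|\le5K^{-4}\le K^{-3}$.

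The matrix $T'=T^{1/2}(Z+K^{-3}I)T^{1/2}$ therefore satisfies $H\preceq T'\preceq H+2K^{-3}T$. Initially $\kappa^{-O(1)}I\preceq H\preceq\kappa^{O(1)}I$. Starting from $T=\kappa^{O(1)}I$, we reach $H\preceq T\preceq(1+K^{-2})H$ in $O(\log\kappa)$ rounds.

Divide $T$ by its top left entry, which lies in $[1,1+K^{-2}]$. The result equals $\mathbb E\bar x\bar x^\top$ for some nondegenerate Gaussian. The affine map that standardizes this Gaussian has the required property. ∎

Let $\mathcal W$ be the quadratic form $A\mapsto\sum_iw_i\mathrm{Var}_{G_i}(x^\top Ax)$. We view it as an operator on symmetric matrices with the Frobenius inner product. If $P$ is $K$-bounded, Fact 2.1(3) gives $\|\mathcal W\|\le6K^3$.

**Lemma 4.3 (Second moments).** *Let $P$ be $K$-bounded and let $\Delta_2(\nu,P)$ be negligible. Suppose we know $\xi\ge K^{-4}$ and a self-adjoint $\Gamma$ with $\|\Gamma-\mathcal W\|\le\xi$. We can efficiently list tuples $(\hat M_i)_{i\le k}$, one of which has $\|\hat M_i-M_i\|_F\le K\sqrt\xi$ for all $i$.*

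*Proof.* The estimates $\hat M_i=0$ have error at most $\rho=2K^2\sqrt d$. We show how to halve an error bound $\rho\ge K\sqrt\xi$ with one guess among $O_k(1)$ options. The lemma follows after $O(\log(dK))$ rounds.

Let $E$ be the orthogonal complement of the span of the current $\hat M_i$. Put $\phi(x)=\Pi_E(xx^\top)$ and $r_i=\Pi_EM_i$, so that $\|r_i\|_F\le\rho$. For operators $V$ on $E$ with $0\preceq V\preceq I$ and $\mathrm{tr}\,V\le k$, let $q_V=\langle\phi,V\phi\rangle\in\mathrm{SOS}_2$. Then
$$\mathbb E_Pq_V=\langle V,\mathcal W\rangle+\sum_iw_i\langle r_i,Vr_i\rangle\le b:=6kK^3+\rho^2.$$
Use Corollary 3.2 to maximize $\mathbb E_Pq_V-\langle V,\Gamma\rangle$. The projection onto the span of the $r_i$ is feasible, and $|\langle V,\mathcal W-\Gamma\rangle|\le k\xi$ for every feasible $V$. Hence the computed $V$ satisfies
$$\sum_iw_i\langle r_i,(I-V)r_i\rangle\le2k\xi+3\tau b.$$

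Let $F$ be spanned by the eigenvectors of $V$ with eigenvalue at least $1/2$, so $\dim F\le2k$. Since $\xi\le\rho^2/K^2$ and $b\le7kK^5\rho^2$,
$$\mathrm{dist}(r_i,F)^2\le2K(2k\xi+3\tau b)\le(4k/K+42kK^6\tau)\rho^2\le\rho^2/16.$$
Thus $M_i$ is within $\rho/4$ of its projection onto $E^\perp+F$. This space has dimension at most $3k$, and the projection is within $\rho$ of $\hat M_i$. Guess all $k$ projections to accuracy $\rho/4$. ∎

The next lemma is the only one that needs degree $k+1$.

**Lemma 4.4 (Finding the subspace).** *Let $P$ be $K$-bounded, with $\|M_i-M_j\|_F\le K$ for all $i,j$. Suppose $\|M-I\|$ and $\Delta_{k+1}(\nu,P)$ are negligible. We can efficiently find a subspace $U$ of dimension $K^{O_k(1)}$ such that, for all $i$,*
$$\|\Pi_{U^\perp}\mu_i\|\le1/K,\qquad\|(\Sigma_i-I)\Pi_{U^\perp}\|\le1/K.\tag{2}$$

*Proof.* Put $S_i=\Sigma_i-I$, $\eta_1=\|M-I\|$, and
$$B=\sum_i\big(\mu_i\mu_i^\top+(\Sigma_i-M)^2\big).$$
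Since $\Sigma_i-M=(M_i-M)-\mu_i\mu_i^\top$, we have $\mathrm{tr}\,B\le K^5$. The matrix $B$ is used only in the analysis.

*The tests.* Given a proper subspace $U$, consider the two kinds of polynomials
$$q(x)=\tilde{\mathbb E}\,p(\langle v,x\rangle)^2\qquad\text{and}\qquad q(x)=\tilde{\mathbb E}\,\langle u,x\rangle^2\langle v,x\rangle^2.$$
Here $\deg p\le k+1$ and $\mathbb E_\gamma p^2=1$. The pseudo-expectation has degree $4k+4$. It is over unit $v\in U^\perp$ and, for the second kind, also over unit $u\in U$. We omit the second kind when $U=\{0\}$. All these polynomials lie in $\mathrm{SOS}_{k+1}$. With $Y=\tilde{\mathbb E}vv^\top$, we claim that for some $a=a(k)$,
$$\mathbb E_Pq\le K^a,\qquad|\mathbb E_Pq-1|\le K^a\big(\sqrt{\langle Y,B\rangle}+\eta_1\big).\tag{3}$$

To see this, take the expectation under $G_i$ before applying $\tilde{\mathbb E}$. Modulo the sphere constraints, the result is a polynomial with coefficients $O_k(1)$ in the five quantities
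$$\langle\mu_i,v\rangle,\quad v^\top S_iv,\quad u^\top S_iv,\quad\langle\mu_i,u\rangle,\quad u^\top S_iu.$$
Its degree in $(u,v)$ is at most $2k+2$. The terms free of the first three quantities sum to $1$ for the first kind of test and to $u^\top M_iu$ for the second. After averaging over $i$ and applying $\tilde{\mathbb E}$, they contribute a number within $\eta_1$ of $1$.

Every other monomial has the form $ZZ'$, where $Z$ is one of the first three quantities. Lagrange's identity and the bound $S_i^2\preceq2(\Sigma_i-M)^2+2\eta_1^2I$ give
$$\tilde{\mathbb E}Z^2\le\tilde{\mathbb E}\big[\langle\mu_i,v\rangle^2+\|S_iv\|^2\big]\le2\langle Y,B\rangle+2\eta_1^2.$$
For each of the five quantities $X$, the same identity shows that $K^2-X^2$ is a sum of squares modulo the constraints. Removing one factor at a time gives $\tilde{\mathbb E}Z'^2\le K^{O_k(1)}$. Cauchy–Schwarz proves the second bound in (3). The first follows after enlarging $a$, because $\langle Y,B\rangle\le K^5$.

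*The iteration.* Let $\beta=K^{-a'}$ for a sufficiently large $a'=a'(k)$. Fix a $\beta$-net, in $L^2(\gamma)$, of the admissible polynomials $p$. It has size $K^{O_k(1)}$.

Start with $U=\{0\}$. In each round, use Corollary 3.2 with $b=K^a$ to maximize $\mathbb E_Pq$, once for each $p$ in the net and once for the second kind of test. Then add to $U$ every eigenvector with eigenvalue at least $\beta/(2K^5)$ of each resulting matrix $Y$. Run $\lceil2K^5/\beta\rceil+1$ rounds. Since $\mathrm{tr}\,Y=1$, the final dimension is $K^{O_k(1)}$. If $U$ ever equals $\mathbb R^d$, we stop, and (2) is trivial.

Let $\Pi$ project onto the eigenvectors taken from one matrix $Y$. Its range is orthogonal to the current $U$, and $Y\preceq\Pi+\frac{\beta}{2K^5}I$. If $\langle Y,B\rangle\ge\beta$, the round therefore increases $\langle\Pi_U,B\rangle$ by at least $\beta/2$. This potential never exceeds $K^5$. Hence, in some round, every computed $Y$ has $\langle Y,B\rangle<\beta$.

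*Conclusion.* Let $U$ be the subspace at the start of that round. Point evaluations are feasible pseudo-expectations. Combining (3) with the optimization error and the error of the net, we find that every test at actual unit vectors $u\in U$ and $v\in U^\perp$ satisfies
$$\mathbb E_Pq\le1+K^a(\sqrt\beta+\eta_1+3\tau+2\beta)\le1+2K^a\sqrt\beta.\tag{4}$$
For $a'$ large enough, Lemma 3.3(b) with parameter $K^8$ applies to the law of $\langle v,x\rangle$. It gives $|\langle\mu_i,v\rangle|\le K^{-8}$ and $|v^\top S_iv|\le K^{-8}$ for all unit $v\in U^\perp$.

It remains to bound $c_i=u^\top S_iv=u^\top\Sigma_iv$. We have
$$\mathbb E_{G_i}\langle u,x\rangle^2\langle v,x\rangle^2=(u^\top M_iu)(v^\top M_iv)+2c_i^2+4c_i\langle\mu_i,u\rangle\langle\mu_i,v\rangle.$$
The average of the right side is at least $(1-K^{-8})(1-\eta_1)+2\sum_iw_ic_i^2-4K^{-6}$. Comparing with (4) gives $c_i^2\le3K^{-5}$. This proves (2) for this $U$, and (2) is preserved when $U$ grows. ∎

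Once the dimension is $K^{O_k(1)}$, entrywise accuracy is enough. We obtain it by joining small coordinate marginals, as [HP15] do for two components.

**Lemma 4.5 (Entrywise estimates).** *Let $P$ be $K$-bounded and let $\Delta_1(\nu,P)$ be negligible. Write $\theta_i=(\mu_i,\Sigma_i)$. We can efficiently list tuples $(\hat\theta_i)_{i\le k}$, one of which has $\|\hat\theta_i-\theta_i\|_\infty\le5/K$ for all $i$.*

*Proof.* Let $\Delta_1(\nu,P)\le\eta$. For a unit vector $v$ and $j\le4k$, clip $\langle v,x\rangle$ to $[-T,T]$ and average its $j$th power under $\nu$. This estimates $\mathbb E_P\langle v,x\rangle^j$ with error at most
$$2T^j\eta+\mathbb E_P|\langle v,x\rangle|^{j+1}/T.$$
For $T=\eta^{-1/(4k+1)}$ the error is negligible. Polarization then gives all mixed moments of order at most $4k$ with negligible error.

Consider any set of at most $k^2+2$ coordinates. Search a net of size $K^{O_k(1)}$ of $K$-bounded $k$-mixtures on these coordinates for the best fit to the estimated moments. By Lemma 3.3(a), the parameters found are within Hausdorff distance $1/K$ of the restrictions of the $\theta_i$.

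For each pair $i\ne j$, choose an entry on which $\theta_i$ and $\theta_j$ differ most. These entries involve a set $\mathcal J$ of at most $k^2$ coordinates, and
$$\|\theta_i-\theta_j\|_\infty=\|(\theta_i-\theta_j)|_{\mathcal J}\|_\infty\quad\text{for all }i,j.$$
Guess $\mathcal J$, and guess each $\theta_i|_{\mathcal J}$ to within $1/K$.

Fix $i$ and coordinates $a\le b$. Among the parameters found on $\mathcal J\cup\{a,b\}$, take the one whose restriction to $\mathcal J$ is nearest to the $i$th guess. That distance is at most $2/K$. The chosen parameter is also within $1/K$ of the restriction of some $\theta_j$. Hence $\|\theta_i-\theta_j\|_\infty\le4/K$, and the chosen parameter gives $(\mu_i)_a$ and $(\Sigma_i)_{ab}$ to within $5/K$. ∎

*Proof of Proposition 4.1.* After doubling $K$, we may assume that the weights are at least $2/K$. Apply Lemma 4.2 with a large power of $K$, so that $\|H-I\|$ becomes negligible. Then $w_iM_i\preceq2I$, and $P$ is $K$-bounded. The algorithm carries out the constructions for all three cases below.

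*Case 1: $\|M_i-M_j\|_F>K^4$ for some $i,j$.* Lemma 4.3 with $\Gamma=0$ and $\xi=K^4$ gives estimates $\hat M_l$ with error at most $K^3$. Guess $i,j$, and set $A=(\hat M_i-\hat M_j)/\|\hat M_i-\hat M_j\|_F$. The numbers $\langle A,\hat M_l\rangle$ span an interval of length at least $K^4/2$, so two consecutive ones are at least $K^4/(2k)$ apart. Let $t$ be their midpoint.

The true means $\langle A,M_l\rangle$ lie on both sides of $t$, and each is at distance at least $K^3$ from it. Under each component, $x^\top Ax$ has variance at most $6K^3$. By Chebyshev's inequality, the slab $\{x^\top Ax\le t\}$ $(1/K)$-splits $P$.

In the remaining cases, apply Lemma 4.4 with parameter $K^{80k}$. Then apply Lemma 4.5 to the marginal on $U$, with parameter $5K^{80k}(1+\dim U)$. Extend the estimated means by zero and the estimated covariances by the identity on $U^\perp$. For one tuple in the list, we obtain
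$$\|\hat\mu_i-\mu_i\|\le3K^{-80k},\qquad\|\hat\Sigma_i-\Sigma_i\|\le3K^{-80k}.\tag{5}$$
Set $\lambda=K^{-14k}$.

*Case 2: some $\Sigma_i$ has an eigenvalue below $\lambda$.* Guess $i$, and let $v$ be a unit eigenvector for the smallest eigenvalue of $\hat\Sigma_i$. Put $\ell(x)=\langle v,x-\hat\mu_i\rangle$ and $s_j=\|\ell\|_{L^2(G_j)}$. By (5), $s_i^2\le4\lambda$. Since $\mathrm{Var}_P(\ell)\ge1/2$, some $s_j^2$ is at least $1/2$.

The $k$ disjoint intervals $(K^{-4l-2},K^{-4l+2})$, $1\le l\le k$, lie between these two values of $s$. One of them contains no $s_j$; guess its index $l$. Let $S=\{|\ell|\le K^{-4l}\}$. Components below the interval have $G_j(S)\ge1-K^{-4}$ by Markov's inequality. Components above it have $G_j(S)=O(K^{-2})$ by Fact 2.1(2). Thus $S$ $(1/K)$-splits $P$.

*Case 3: every $\Sigma_i\succeq\lambda I$.* Guess the weights to within $K^{-80k}$. Substitute them and the estimates (5) into Fact 2.1(3) to define $\Gamma$. Then
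$$\|\Gamma-\mathcal W\|=O_k(K^{3-80k})\le K^{-68k}.$$
Lemma 4.3 with parameter $K^{17k}$ and $\xi=K^{-68k}$ gives $\|\hat M_i-M_i\|_F\le K^{-17k}$. Hence $\hat M_i-\hat\mu_i\hat\mu_i^\top$ is within $\lambda/K^2$ of $\Sigma_i$ in Frobenius norm. By Fact 2.1(4), the Gaussian $N(\hat\mu_i,\hat M_i-\hat\mu_i\hat\mu_i^\top)$ is within distance $1/K$ of $G_i$. ∎

### 4.2 The Main Theorem

Call $\nu$ *$(m,\eta)$-good* for $P$ if there are distributions $\nu_i$ with
$$\Delta_m(\nu_i,G_i)\le\eta\ \text{ for all }i,\qquad\mathrm{TV}\Big(\nu,\sum_iw_i\nu_i\Big)\le\eta.$$
This implies $\Delta_m(\nu,P)\le2\eta$. The condition survives splitting, with a larger $\eta$, even when the split is chosen from the data.

**Corollary 4.6.** *For each $k$ there is $C_k$ with the following property. Suppose $P$ has at most $k$ components, all of weight at least $1/K$, and $\nu$ is $(k+1,K^{-C_k})$-good for $P$. Then we can efficiently compute a list of Gaussians containing a $(1/K)$-approximation in total variation to every component.*

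*Proof.* We use induction on $k$. For $k=1$ no split exists, so Proposition 4.1 suffices.

For $k>1$, first run the procedure for $k-1$ on $\nu$. This covers mixtures with fewer components. Next run Algorithm 1 with $K'=K^{C_{k-1}+2}$. For every listed slab $S$, run the procedure for $k-1$ on $\nu(\cdot\mid S)$ and on $\nu(\cdot\mid S^c)$. Return all the Gaussians found.

Choose $C_k$ large enough for Proposition 4.1 to apply, with $\eta=K^{-C_k}\le1/K'$. We are done unless the proposition returns a slab $S$ that $(1/K')$-splits $P$, with index set $\mathcal I$. In that case $|\nu_i(S)-G_i(S)|\le\eta$ for all $i$. The restriction of $\nu$ to $S$ therefore differs from $\sum_{i\in\mathcal I}w_i\nu_i$ by total mass at most $1/K'+3\eta\le4/K'$.

The latter measure has mass at least $1/K$. After normalization, the two measures are within distance $4K/K'\le K^{-C_{k-1}}$. So $\nu(\cdot\mid S)$ is $(k,K^{-C_{k-1}})$-good for the submixture indexed by $\mathcal I$. The same argument applies to $S^c$, and the induction hypothesis finishes the proof. ∎

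**Theorem 4.7.** *For each $k$ there are a constant $C$ and an algorithm with the following guarantee. Let $0<\delta\le1/2$, $\epsilon\le\delta^C$ and $n\ge d^{k+1}\delta^{-C}$. Given an $\epsilon$-corrupted sample of size $n$ from a $k$-mixture $P$, the algorithm runs in time $(n\log\kappa)^{O_k(1)}$. With probability at least $0.99$, it returns a $k$-mixture $\hat P$ with $\mathrm{TV}(\hat P,P)\le\delta$.*

*Proof.* We treat components of small weight as further contamination. Let $K_0=\lceil A/\delta\rceil$ for a large constant $A=A(k)$, and let $K_{j+1}=K_j^{C_k+1}$. One of the intervals $[1/K_{j+1},1/K_j)$, $0\le j\le k$, contains no weight. Guess $j$, and put $K=K_j$ and $\eta=K^{-C_k}$. Let $P'$ be the normalized mixture of the components with weight at least $1/K$. The other components have total weight at most $k/K_{j+1}\le\eta/8$.

Let $\nu_i$ be the empirical distribution of the clean points drawn from $G_i$. Since $1/\eta\le\delta^{-O_k(1)}$, a large enough $C$ ensures $\epsilon\le\eta/4$. It also ensures that both of the following hold with probability at least $0.998$:

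- each empirical component frequency is within $\eta/(4k)$ of its weight;
- $\Delta_{k+1}(\nu_i,G_i)\le\eta$ for each component of $P'$.

The first is Hoeffding's inequality. The second is Fact 2.2, conditionally on the component labels. On this event, the empirical distribution of every $\epsilon$-corruption is $(k+1,\eta)$-good for $P'$.

Apply Corollary 4.6. Form all mixtures of at most $k$ listed Gaussians whose weights are multiples of $1/K_0$. There are polynomially many, and one is within $O(k/K_0)$ of $P$. Lemma A.1, with $\beta=1/K_0$, selects from the candidates for all $j$ a mixture within $O(k/K_0)\le\delta$ of $P$. ∎

Taking $\delta=\epsilon^{1/C}$ for sufficiently small $\epsilon$ gives part 1 of Theorem 1.2.

### 4.3 A Matching Lower Bound

We use the low-degree framework [KWB19]. The hidden-direction mixtures of [DKS17] share $2k-1$ moments with the Gaussian. We show that arbitrarily little contamination makes two more moments agree.

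**Theorem 4.8.** *Fix $k\ge1$ and $\epsilon>0$. For each unit vector $v\in\mathbb R^d$ there are a $k$-mixture $P_v$ and a distribution $P'_v$ with*
$$\mathrm{TV}(P_v,\gamma_d)\ge0.9,\qquad\mathrm{TV}(P_v,P'_v)\le\epsilon/2,$$
*such that the following holds for uniformly random $v$. If $1\le D=o(d)$ and $n=o(d^{k+1}/D^k)$, then, uniformly over polynomials $f$ of degree at most $D$ in the $n$ samples,*
$$\big|\mathbb E_v\mathbb E_{(P'_v)^{\otimes n}}f-\mathbb E_{\gamma_d^{\otimes n}}f\big|\le o(1)\sqrt{\mathrm{Var}_{\gamma_d^{\otimes n}}f}.$$
*The components of $P_v$ share one covariance matrix, whose condition number depends only on $k$.*

*Proof.* Let $J_R$ be the weighted adjacency matrix of the path on $0,1,\dots,k+1$. Give the edge $\{j-1,j\}$ weight $\sqrt j$ for $1\le j\le k$, and give the last edge weight $R$. Let $Q_R$ be the spectral measure of $J_R$ at the basis vector $e_0$. Its $j$th moment is $(J_R^j)_{00}$.

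The orthonormal Hermite polynomials satisfy $th_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$. Gaussian moments are therefore weighted counts of closed walks from $0$ on the infinite path with weights $\sqrt j$. A closed walk of length at most $2k+1$ never goes beyond vertex $k$. Hence $Q_R$ shares its first $2k+1$ moments with $\gamma$, for every $R$.

Let $J$ be the block of $J_R$ on the vertices $0,\dots,k-1$. Its spectral measure $Q$ at $e_0$ has at most $k$ atoms. For nonreal $z$, a Schur complement gives
$$(z-J_R)^{-1}_{00}=\Big(z-J-\frac{kz}{z^2-R^2}\,e_{k-1}e_{k-1}^\top\Big)^{-1}_{00}\longrightarrow(z-J)^{-1}_{00}\qquad(R\to\infty).$$
Convergence of these Stieltjes transforms implies that $Q_R\to Q$ weakly.

Let $A$ and $A'$ be the laws of $\sqrt{1-s}\,Z+\sqrt s\,g$, where $g\sim\gamma$ is independent of $Z$, and $Z$ has law $Q$ or $Q_R$, respectively. Then $A$ is a $k$-mixture, and $A'$ shares $2k+1$ moments with $\gamma$. Choose $s=s(k)\in(0,1)$ so small that $\mathrm{TV}(A,\gamma)\ge0.9$. As $R\to\infty$, the density of $A'$ converges pointwise to that of $A$. By Scheffé's lemma, we can fix $R$ with $\mathrm{TV}(A,A')\le\epsilon/2$. Let $P_v$ and $P'_v$ have laws $A$ and $A'$ along $v$, and let both be independently standard Gaussian on $v^\perp$.

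The rest is the usual low-degree calculation. We have
$$\frac{dP'_v}{d\gamma_d}(x)=1+\sum_{j\ge2k+2}a_jh_j(\langle v,x\rangle),$$
and $\chi=\sum_ja_j^2$ is finite because $s<1$. Let $\rho=\langle v,v'\rangle$ for an independent copy $v'$ of $v$. Recall that $\mathbb E_{\gamma_d}[h_j(\langle v,x\rangle)h_l(\langle v',x\rangle)]=\mathbf 1_{j=l}\,\rho^j$. The degree-$t$ Hermite component of the averaged $n$-sample likelihood ratio therefore has squared norm $c_t\,\mathbb E\rho^t$, where $c_t$ is the coefficient of $z^t$ in $(1+\sum_ja_j^2z^j)^n$. By Cauchy–Schwarz, it suffices to show that $\sum_{t=1}^Dc_t\,\mathbb E\rho^t\to0$.

We have $0\le\mathbb E\rho^t\le(t/d)^{t/2}$. For $0<z\le1$ we also have $c_t\le z^{-t}\exp(n\chi z^{2k+2})$. By hypothesis, we can choose $\theta\to0$ with $D\le\theta d$ and $n\chi D^k\le(\theta d)^{k+1}$. Taking $z=\sqrt{t/(\theta d)}$ gives $c_t\,\mathbb E\rho^t\le(e\sqrt\theta)^t$ for $t\le D$. The sum of these terms tends to zero. ∎

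**Remark 4.9.** With high probability, a sample from $P'_v$ can be coupled to be an $\epsilon$-corrupted sample from $P_v$. A learner with error at most $0.4$ thus solves this testing problem: estimate the distance from its output to $\gamma_d$. Since $A'$ matches $2k+1$ moments, the general SQ bound of [DKS17] also applies to the family $P'_v$. For any constant $c>0$, it requires either $2^{d^{\Omega(1)}}$ queries or a query of tolerance $d^{-(k+1)/2+c}$. Low-degree lower bounds are evidence of hardness and do not cover all efficient algorithms; see [JV26] for a problem where they mispredict.

### 4.4 Learning without Outliers

On clean data we can both maximize and minimize at the top level of the recursion. The later levels contain clustering errors, but they also have fewer components.

**Theorem 4.10.** *For $k\ge2$ and $\epsilon=0$, the conclusion of Theorem 4.7 holds with $n\ge d^k(\log(3d)/\delta)^C$, for some $C=C(k)$.*

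*Proof.* Suppose that, for a negligible $\eta$,
$$|\mathbb E_\nu q-\mathbb E_Pq|\le\eta\,\mathbb E_Pq\qquad\text{for all }q\in\mathrm{SOS}_k.\tag{6}$$
This condition is invariant under affine changes of coordinates. We claim that it can replace the assumption on $\Delta_{k+1}$ in Lemma 4.4.

Restrict the first kind of test to $\deg p\le k$. Since $k\ge2$, all tests now lie in $\mathrm{SOS}_k$. For each test, both maximize and minimize the linear function $\mathbb E_\nu q$, and add the eigenvectors from both solutions. Inequality (3) is two-sided, so (4) becomes $|\mathbb E_Pq-1|\le2K^a\sqrt\beta$. Lemma 3.3(c) then replaces Lemma 3.3(b), and the rest of that proof is unchanged.

The other subroutines need only $\Delta_2$. The recursive calls in Corollary 4.6 have at most $k-1$ components, so they need only degree $k$. After enlarging $C_k$, the corollary therefore holds for every $(k,\eta)$-good $\nu$ that satisfies (6), where $\eta=K^{-C_k}$.

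Now repeat the proof of Theorem 4.7. The present sample size makes $\nu$ $(k,\eta)$-good for $P'$. If $P'$ has fewer than $k$ components, Corollary 4.6 for $k-1$ applies directly. Otherwise $P'=P$, all weights are at least $1/K$, and it remains to verify (6).

Let $\phi$ be the vector formed by an orthonormal basis of the polynomials of degree at most $k$ in $L^2(P)$. Its dimension is $N\le(d+1)^k$. For $r\ge2$, Fact 2.1(1) bounds the $L^r(P)$ norm of each coordinate by $r^{k/2}\sqrt K$. By Minkowski's inequality, $(\mathbb E\|\phi\|^r)^{2/r}\le r^kKN$. Fact 2.4 now gives
$$\mathbb E\big\|\mathbb E_\nu\phi\phi^\top-I\big\|=O\Big(\sqrt{KN\log^{k+1}(n)/n}\Big)\le\eta/1000$$
when $C$ is large enough. By Markov's inequality, (6) holds with probability at least $0.999$. ∎

## 5 Additional Related Work

### 5.1 Learning Gaussian Mixtures

The closest work is [BDJ+22]. Our outer structure follows theirs: isotropic position, partial clustering by Frobenius separation or by a thin direction, recursion, and selection from a list. Recursive splitting goes back to [MV10]. The saving in samples comes from the subroutines, which never estimate a high-order moment tensor in Frobenius norm.

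A spectral algorithm for Frobenius-separated mixtures appears in [DKL+23]. For separated mixtures that are centered or share a covariance, [ABB+24] use sum-of-squares relaxations for dimension reduction. The computational gap for clustering two clean Gaussians with unknown common covariance is studied in [DDW21]. The case $k=1$ of our lower bound corresponds to the quadratic SQ bound for robust covariance estimation in [DKS17].

### 5.2 Tools from Robust Estimation

Maximizing a truncated quadratic form over positive semidefinite matrices is familiar from robust mean estimation [CDG19]. Gaussian randomization is used in [DL22] to pass from single directions to such matrices. Lemma 3.1 is a two-sided version of that argument for polynomials.

Spectral covariance estimation from certified fourth moments is due to [KSS18], and the iterative refinement of an upper bound appears in [CDGW19]. The relaxation in Lemma 4.3 is used for list decoding in [CMY20]. Growing a subspace under a potential function, as in Lemma 4.4, is used for multi-index models in [DIKZ25].

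## 6 Conclusion

For fixed $k\ge2$, mixtures of $k$ Gaussians can be learned in polynomial time from $O(d^{k+1})$ corrupted samples or $\tilde O(d^k)$ clean samples. Both exponents are optimal in the low-degree framework. Our dependence on the accuracy comes from a semialgebraic argument and is not explicit. It remains open whether error nearly linear in $\epsilon$ can be achieved with the same power of $d$.

## Appendix A. Selecting from a Data-Dependent List

We use the minimum distance method [DL01]. Rounding the comparison sets keeps their VC dimension quadratic in $d$.

**Lemma A.1.** *Let $1/\beta\ge2$ be an integer, and let $n\ge d^2\beta^{-C}$ for a large enough $C=C(k)$. Suppose we are given a $\beta$-corrupted sample of size $n$ from $P$ and a list $\mathcal L$ of $k$-mixtures, which may depend on the sample. In time $\mathrm{poly}(n,|\mathcal L|)$ we can find, with probability at least $0.996$, a mixture $\hat P\in\mathcal L$ with*
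$$\mathrm{TV}(\hat P,P)\le3\min_{Q\in\mathcal L}\mathrm{TV}(Q,P)+O(k\beta).$$

*Proof.* Write the densities of two $k$-mixtures $Q$ and $Q'$ as $\sum_{i\le k}f_i$ and $\sum_{k<i\le2k}f_i$, where each $f_i$ is a weighted Gaussian density. Put
$$f_*=\max_if_i,\qquad\tilde f_i=\beta f_*\Big\lfloor\frac{f_i}{\beta f_*}\Big\rfloor,\qquad S_{Q,Q'}=\Big\{\sum_{i\le k}\tilde f_i>\sum_{i>k}\tilde f_i\Big\}.$$
Rounding changes the difference of the two densities by at most $k\beta f_*$, and $\int f_*\le2$. Therefore
$$Q(S_{Q,Q'})-Q'(S_{Q,Q'})\ge\mathrm{TV}(Q,Q')-4k\beta.\tag{7}$$

Membership in $S_{Q,Q'}$ is a fixed Boolean function of the inequalities $f_i\ge l\beta f_j$, for $i,j\le2k$ and $1\le l\le1/\beta$. After taking logarithms, these inequalities are quadratic. By Fact 2.2, with probability at least $0.998$, the corrupted empirical distribution satisfies $|\nu(S)-P(S)|\le2\beta$ for all such sets $S$. This holds over all pairs of $k$-mixtures at once.

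Score each $Q\in\mathcal L$ by the maximum of $|Q(S)-\nu(S)|$ over the sets defined by pairs from $\mathcal L$. Estimate all scores to within $\beta$ by sampling, with failure probability at most $0.002$. Return the mixture $\hat P$ with the smallest estimate.

Let $Q_*$ be the listed mixture nearest to $P$, at distance $\alpha$. Its score is at most $\alpha+2\beta$, so the score of $\hat P$ is at most $\alpha+4\beta$. By (7), $\mathrm{TV}(\hat P,Q_*)\le2\alpha+(4k+6)\beta$. The triangle inequality completes the proof. ∎
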